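\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bfseries Inference on Slopes in Interactive Fixed Effects Panels\\
when Attrition Depends on Past Outcomes}
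\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study linear panel models with interactive fixed effects in which entry, exit, and temporary nonresponse may depend on the whole history of outcomes. We propose an instrumental variables estimator that uses neither an attrition model nor a bias correction. The main assumptions are conditionally independent martingale difference errors, a known number of factors, response probabilities bounded away from zero between entry and exit, enough units that stay through each stretch of $4m$ periods, and strong-factor and non-collinearity conditions on windows of $\ell$ periods. With $n$ observations, the estimation error is of order $n^{-1/2}+\ell m^{-3/2}$ up to logarithmic factors, and we prove a matching lower bound. If the second term is negligible and the residualized regressors satisfy a stability condition, the estimator has the centered normal limit that Czarnowske and Stammann obtain for debiased least squares under conditionally random attrition.
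\end{abstract}

\section{Introduction}

Units often leave a panel because of what has happened to them. Firms close after a run of losses, funds are dissolved after poor returns, and households stop answering after an income shock. The same units also respond differently to aggregate shocks. Interactive fixed effects (IFE) models capture the second feature through a term $\lambda_i'f_t$, with factor loadings $\lambda_i$ and common factors $f_t$. This article asks what can be learned about slope coefficients when both features are present.

For balanced panels, Bai (2009) derives the limiting distribution of the least squares IFE estimator. Moon and Weidner (2017) extend it to predetermined regressors, Moon and Weidner (2015) consider an overstated number of factors, and Armstrong, Weidner, and Zeleneev (2022) construct confidence intervals that allow for weak factors. For unbalanced panels, Bai, Liao, and Yang (2015) provide estimation algorithms. Czarnowske and Stammann (2020) obtain the limiting distribution and a bias correction when $N/T$ converges to a positive constant and attrition is deterministic or conditionally random. Su, Wang, and Wang (2026) cover block and staggered patterns and selection on regressors, factors, and loadings, and they discuss an extension with a Heckman correction term.

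In the main results of the last two papers, missingness does not respond to the idiosyncratic errors. Czarnowske and Stammann (2026) allow it to respond to past outcomes in models with additive effects. They assume that the response process is mixing and has probabilities bounded away from zero, and they treat permanent exit as part of a design that is fixed given the unobserved effects and initial conditions. Exit triggered by accumulated shocks is outside all three frameworks.

This article contains three results, under the assumptions of Section~\ref{sec:model}. First, we construct an estimator whose error is of order $n^{-1/2}+\ell m^{-3/2}$, up to logarithms, when entry and exit depend on the past in an unknown way. Here $n$ is the sample size. The number $m$ measures how long a sizable share of the cross section stays in the panel, and $\ell$ is the length of the windows on which the factors are strong and the regressors non-collinear. Regressors and exit decisions need not be mixing or independent across units. Second, if $\ell m^{-3/2}$ is negligible and the residualized regressors are stable, the estimator has the limiting covariance matrix of Czarnowske and Stammann (2020) and no asymptotic bias. If a fixed share of the units never leaves and $\ell$ is a power of $\log(NT)$, the growth condition holds for $T^{1/2+\varepsilon}\le N\le T^{2-\varepsilon}$, so $N$ and $T$ need not be proportional. Third, the rate is optimal up to logarithms. Slopes that differ by a multiple of $\ell m^{-3/2}$ can generate exactly the same distribution of the data. Our windowed design conditions are stronger than the usual full-sample conditions, and this result shows that the full-sample conditions no longer suffice.

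Our construction borrows several devices. The use of predictable instruments to offset adaptive sampling follows the online debiasing of Deshpande et al.\ (2018) and Khamaru et al.\ (2021), and is related to the recursive mean adjustment of So and Shin (1999). Our recursion is a projected form of the least mean squares filter of Widrow and Hoff (1960). The idea of reweighting an observation pattern so that it is spectrally close to a complete one appears in Cheng and Ge (2018) and Wang et al.\ (2021). We do this sequentially, with matrix multiplicative weights (Arora and Kale 2007). A confounding of location shifts with attrition, similar in spirit to our lower bound, is studied by Okubo (2026) for refreshment samples.

Section~\ref{sec:estimation} presents the model, the main theorem, and the algorithm. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:example} treats an autoregression, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

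We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, $\norm{\cdot}_2$ for the spectral norm, and $\eye$ for an identity matrix. ``Wpa1'' means with probability approaching one. Throughout, $L\coloneqq\lceil\log(NT)\rceil$.

\section{Estimation and Inference}\label{sec:estimation}

\subsection{Model, Estimator, and Asymptotic Distribution}\label{sec:model}

The model is
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta+\lambda_i'f_t+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
with $K$ regressors and a known number $R$ of factors, both fixed. Let $\delta_{it}=1$ if $(y_{it},x_{it})$ is observed and $\delta_{it}=0$ otherwise. Put $\cD\coloneqq\{(i,t):\delta_{it}=1\}$ and $n\coloneqq|\cD|$.

A cell can be missing because the unit is not in the panel or because it does not respond. Let $s_{it}$ indicate that $t$ lies in the \emph{spell} of unit $i$, the set of consecutive periods from entry to exit. Spells need not be observed. For a set $J$ of periods, $\cU(J)$ denotes the set of units whose spell contains $J$.

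Three deterministic integers describe the design: the order $M$ of the number of units per period, a block length $m$, and a window length $\ell$. In a conventional panel $M=N$, and in a rotating panel $M$ can be much smaller. Below, $c_0$ and $C_0$ are positive constants.

\begin{assumption}[Predetermined Attrition]\label{ass:sampling}
There are indicators $\xi_{it}\in\{0,1\}$ and a filtration $\{\cF_t\}$, with $\cF_t=\cF_0$ for $t\le0$, such that all loadings and factors are $\cF_0$-measurable and $(s_{it},\xi_{it},\delta_{it},x_{it},e_{i(t-1)})$ is $\cF_t$-measurable. Moreover:
\begin{enumerate}[i)]
\item Given $\cF_t$, the errors $e_{1t},\dots,e_{Nt}$ are independent with mean zero, variances $\sigma_{it}^2$, and $\EX[e_{it}^6\mid\cF_t]\le C_0$.
\item $s_{it}\xi_{it}\le\delta_{it}\le s_{it}$.
\item For a fixed integer $q\ge1$, the indicators $\xi_{1t},\dots,\xi_{Nt}$ are independent given $\cF_{t-q}$, and $p_{it}\coloneqq\PR(\xi_{it}=1\mid\cF_{t-q})\ge c_0$.
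\end{enumerate}
\end{assumption}

\begin{assumption}[Local Design]\label{ass:design}
$\norm{\lambda_i}\le C_0$ and $\norm{f_t}\le C_0$, where $C_0$ is known. Wpa1, the following holds for every set $J$ of $4m$ consecutive periods, every $t\in J$, and every set $w\subset J$ of $\ell$ consecutive periods.
\begin{enumerate}[i)]
\item At most $C_0M$ spells meet $J$, and $\sum_i\delta_{it}\norm{x_{it}}^4\le C_0M$.
\item $\sum_{i\in\cU(J)}\delta_{it}\lambda_i\lambda_i'\succeq c_0M\eye$ and $\sum_{u\in w}f_uf_u'\succeq c_0\ell\,\eye$.
\item For all $d\in\mathbb{R}^K$ and all matrices $\Delta$ of rank at most $2R$,
\[
\sum_{i\in\cU(J)}\sum_{u\in w}\delta_{iu}(x_{iu}'d-\Delta_{iu})^2\ge c_0M\ell\norm{d}^2 .
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Dimensions]\label{ass:dim}
$N,T\to\infty$, $M\le N$, $T/M^2\to0$, $L^3\le\ell\le m\le\min(M,T/10)$, $\ell$ divides $m$, and $m/L^a\to\infty$ for every fixed $a$.
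\end{assumption}

Assumption~\ref{ass:design} implies that $n$ is of order $MT$. We divide time into consecutive \emph{windows} $\{1,\dots,\ell\}$, $\{\ell+1,\dots,2\ell\}$, and so on. The next assumption is used only to identify the limiting covariance matrix.

\begin{assumption}[Stable Residualized Regressors]\label{ass:stable}
$Nm=o(MT)$, and there are uniformly bounded vectors $\alpha^*_{tk}$ and $\gamma^*_{ik}$ such that $\ddot x_{it,k}\coloneqq x_{it,k}-\lambda_i'\alpha^*_{tk}-f_t'\gamma^*_{ik}$ is $\cF_t$-measurable and
\begin{equation}\label{eq:orth}
\frac1M\sum_t\Big\lVert\sum_i\delta_{it}\lambda_i\ddot x_{it}'\Big\rVert^2
+\frac1\ell\sum_i\sum_{\text{windows }w}\Big\lVert\sum_{t\in w}\delta_{it}f_t\ddot x_{it}'\Big\rVert^2=o_P(MT).
\end{equation}
For nonrandom positive definite matrices $W$ and $\Omega$,
\[
\frac1{MT}\sum_{\cD}\ddot x_{it}\ddot x_{it}'\overset{p}{\to}W,\qquad
\frac1{MT}\sum_{\cD}\sigma_{it}^2\ddot x_{it}\ddot x_{it}'\overset{p}{\to}\Omega .
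\]
\end{assumption}

\begin{remark}[Assumptions]~
\begin{itemize}
\item Entry, exit, and the regressors may depend on the loadings, the factors, and the past errors of all units. Selection on the current error is excluded. The unobserved $\xi_{it}$ only bound the response rate within a spell from below. For example, let $\delta_{it}=s_{it}\ind\{U_{it}\le\pi_{it}\}$, where the $U_{it}$ are fresh uniform draws and $\pi_{it}\ge c_0$ is an unknown function of the past and the current regressors. Then $\xi_{it}=\ind\{U_{it}\le c_0\}$ works with $q=1$. The choice $q=2$ accommodates complete cases that require two consecutive responses. If spells have no gaps, take $\xi_{it}=1$.
\item Relative to Assumption 1 of Czarnowske and Stammann (2020), we drop independence across units, independence of $\delta_{it}$ from regressors and past errors, and summability of the autocovariances of $\delta_{it}$. We need positive response probabilities only within spells, but conditionally on the past. Deterministic gaps within a spell are therefore not covered.
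\item Assumption~\ref{ass:design} imposes the strong-factor condition and the non-collinearity condition of Moon and Weidner (2015) on short stretches of the panel. For $\ell\ll T$ this is stronger than the full-sample version, so our assumptions and theirs are not nested.
\item Condition \eqref{eq:orth} asks that the normal equations of the residualized regressors hold approximately within periods and within windows. If $M=N$ and $\ddot x_{it}$ is the population residual $\ddot{\mathbf{x}}_{it}^{\lambda f}$ of Czarnowske and Stammann (2020), then $W$ and $\Omega$ are their matrices. The requirement $Nm=o(MT)$ says that $m$ is small relative to the average number of observations per unit.
\end{itemize}
\end{remark}

Section~\ref{sec:algorithm} constructs instruments $z_{it}\in\mathbb{R}^K$ and residuals $\hat e_{it}$. The estimator and the components of its covariance matrix are
\begin{equation}\label{eq:estimator}
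\tilde\beta\coloneqq\widehat W^{-1}\frac1n\sum_{\cD}z_{it}y_{it},\qquad
\widehat W\coloneqq\frac1n\sum_{\cD}z_{it}x_{it}',\qquad
\widehat\Omega\coloneqq\frac1n\sum_{\cD}\hat e_{it}^2z_{it}z_{it}'.
\end{equation}
For normal inference we use the growth condition
\begin{equation}\label{eq:growth}
L^a\,MT\,\ell^2/m^3\to0\quad\text{for every fixed }a .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sampling}--\ref{ass:dim} hold.
\begin{enumerate}[i)]
\item For some constant $a$,
\[
\tilde\beta-\beta=\widehat W^{-1}\frac1n\sum_{\cD}z_{it}e_{it}+O_P\big(L^a\ell m^{-3/2}\big),
\]
and the first term on the right is $O_P((MT)^{-1/2})$.
\item If \eqref{eq:growth} holds and $(MT)^{-1}\sum_{\cD}\sigma_{it}^2z_{it}z_{it}'$ converges in probability to a nonrandom positive definite matrix, then
\[
\widehat\Omega^{-1/2}\,\widehat W\sqrt n\,(\tilde\beta-\beta)\overset{d}{\to}\mathcal N(0,\eye).
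\]
\item If \eqref{eq:growth} and Assumption~\ref{ass:stable} hold, then so does the hypothesis of ii), and
\[
\sqrt{MT}\,(\tilde\beta-\beta)\overset{d}{\to}\mathcal N(0,W^{-1}\Omega W^{-1}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Why a kernel bias correction is not enough]
The difficulty is already visible for the within estimator, where $f_t=1$ is known. Let all $x_{it}$ and $e_{it}$ be independent standard normal, and let $T$ be even. Suppose that unit $i$ leaves after period $T/2$ if $\chi_i\coloneqq(\sum_{t\le T/2}x_{it})(\sum_{t\le T/2}e_{it})$ is positive, and stays until $T$ otherwise. The positive and negative parts of $\chi_i$ both have mean $T/(2\pi)$. The unit's contribution to the within score therefore has mean
\[
-\frac2T\,\EX[\chi_i^+]+\frac1T\,\EX[\chi_i^-]=-\frac1{2\pi}.
\]
When $N$ and $T$ are proportional, the resulting bias has the order of the standard error. It is spread over all lags. The sum of the unit's first $h$ sample cross-covariances has mean square $O(h/T)$, so a correction with bandwidth $h=o(T)$ misses it.
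\end{remark}

\subsection{Estimation Algorithm}\label{sec:algorithm}

Divide time into blocks $\cB_b\coloneqq\{(b-1)m+1,\dots,bm\}$ for $b\le\bar b\coloneqq\lfloor T/m\rfloor$. Assign each unit to a \emph{pilot} set $\cP$ with probability $1/L$, independently across units and of everything else. Pilot units supply estimates of the current factor, and the other units receive instruments. Singular matrices are inverted in the Moore--Penrose sense, and ties are broken measurably.

\begin{algorithm}\label{alg:load}
Loadings and pilot weights for a block $b\ge4$.
\begin{description}
\item[Step 1.] Let $\cS_b$ be the set of units observed at least once in $\cB_{b-3}$ and at least once in $\cB_{b-1}$. Put $\cP_b\coloneqq\cS_b\cap\cP$ and $\cM_b\coloneqq\cS_b\setminus\cP$.
\item[Step 2.] Fit \eqref{eq:model} by least squares on the observed cells of $\cS_b\times\cB_{b-2}$, subject to $\norm{\lambda_i},\norm{f_t}\le C_0$. Keep the slope $\check\beta_b$ and the loadings $\hat\lambda_i$.
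\item[Step 3.] For $i\in\cP_b$ and $t\in\cB_b$, set $\hat s_{it}=0$ if $i$ has been missing in $\ell$ consecutive periods of $\cB_b$ by the end of period $t$. Otherwise set $\hat s_{it}=1$.
\item[Step 4.] Let $\kappa\coloneqq L^2|\cP_b|$. For $t\in\cB_b$ in increasing order, compute the matrix exponential
\[
G_t\coloneqq\exp\Big(\kappa^{-1}\sum_{u\in\cB_b:\;u<t,\;u\equiv t\ (\mathrm{mod}\ \ell)}v_uv_u'\Big).
\]
Choose $\omega_t\in\mathbb{R}^{\cP_b}$ to minimize $(\omega_t-\hat s_t)'G_t(\omega_t-\hat s_t)$ subject to $0\le\omega_{it}\le L\delta_{it}$, and set $v_t\coloneqq\omega_t-\hat s_t$.
\end{description}
\end{algorithm}

Step 2 is nonconvex, like the usual IFE problem. The proof needs only a feasible point that fits at least as well as the true parameters. Step 4 is a convex quadratic program. It makes the weighted respondents resemble a slowly changing set of units without estimating response probabilities.

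Let $\eta\coloneqq1/(\ell L)$ and $\bar x_{it}\coloneqq\delta_{it}x_{it}\ind\{\norm{x_{it}}\le L\}$.

\begin{algorithm}\label{alg:inst}
Instruments for block $b$, given a trial slope $\beta^\circ$.

\noindent Initialize $\gamma_{ik}=0\in\mathbb{R}^R$ for $i\in\cM_b$ and $k\le K$. For $t\in\cB_b$ in increasing order, carry out the following steps.
\begin{description}
\item[Step 1.] Let $\check f_t$ be the coefficient from regressing $y_{it}-x_{it}'\beta^\circ$ on $\hat\lambda_i$ across the observed $i\in\cP_b$. With $\Psi_t\coloneqq\sum_{i\in\cP_b}\hat s_{it}\hat\lambda_i\hat\lambda_i'$, set
\[
\hat f_t\coloneqq\check f_t+\Psi_t^{-1}\sum_{i\in\cP_b}\omega_{it}\hat\lambda_i\big(y_{it}-x_{it}'\beta^\circ-\hat\lambda_i'\check f_t\big).
\]
\item[Step 2.] For each $k$, regress $\bar x_{it,k}-\hat f_t'\gamma_{ik}$ on $\hat\lambda_i$ across the observed $i\in\cM_b$. Let $z_{it,k}$ be the residual, and set $z_{it,k}=0$ for all other units.
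\item[Step 3.] Replace $\gamma_{ik}$ by $\gamma_{ik}+\eta z_{it,k}\hat f_t$.
\end{description}
\end{algorithm}

Step 1 has the augmented weighting form of Robins, Rotnitzky, and Zhao (1994). Step 2 makes the instruments orthogonal to the estimated loadings in each period. Step 3 implies that the running sum of $z_{it,k}\hat f_t$ equals $\gamma_{ik}/\eta$ at all times, and we show that $\norm{\gamma_{ik}}=O(L)$. A unit's instruments are thus nearly orthogonal to the estimated factors whenever it leaves. Its loading is estimated with an error of about $m^{-1/2}$, so it contributes about $\ell m^{-1/2}$ to the score over $m$ periods. This explains the remainder in Theorem~\ref{thm:main}.

\begin{algorithm}\label{alg:inference}
Inference on $\beta$.
\begin{description}
\item[Step 1.] For $4\le b\le\bar b$, run Algorithm~\ref{alg:load} and then Algorithm~\ref{alg:inst} with $\beta^\circ=\check\beta_b$. Compute $\hat\beta_b\coloneqq(\sum z_{it}x_{it}')^{-1}\sum z_{it}y_{it}$, with sums over the observed cells of block $b$.
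\item[Step 2.] For $5\le b\le\bar b$, rerun Algorithm~\ref{alg:inst} with $\beta^\circ=\hat\beta_{b-1}$. Keep these instruments, and set $z_{it}=0$ in all other periods.
\item[Step 3.] Compute \eqref{eq:estimator}, with $\hat e_{it}\coloneqq y_{it}-x_{it}'\tilde\beta-\hat\lambda_i'\hat f_t$ wherever $z_{it}\ne0$.
\end{description}
\end{algorithm}

\section{Limits to Estimation}\label{sec:lower}

The remainder in Theorem~\ref{thm:main} reflects a failure of identification.

\begin{theorem}\label{thm:lower}
Let $K=R=1$, let Assumption~\ref{ass:dim} hold, and let $N\ge M\lceil T/(4m)\rceil$. There are positive numerical constants $c_0,C_0,c_1,c_2$ with the following properties.
\begin{enumerate}[i)]
\item For every $\psi\in(0,1/2]$, there are two processes that satisfy Assumptions~\ref{ass:sampling} and~\ref{ass:design}, have slopes $0$ and $c_1\psi\ell m^{-3/2}$, and generate the same distribution of the observed data. In both, the regressor is nonrandom, the errors are independent standard normal, spells have no gaps, and each unit leaves before its scheduled exit date with probability at most $\psi$.
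\item For every estimator $\hat\beta$, there is a process that satisfies Assumptions~\ref{ass:sampling} and~\ref{ass:design} and under which
\[
\PR\big(|\hat\beta-\beta|\ge c_2\{(MT)^{-1/2}+\ell m^{-3/2}\}\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

By part i), if $MT\ell^2/m^3$ does not tend to zero, then $\sqrt{MT}(\hat\beta-\beta)$ cannot have a centered normal limit under both processes, whatever the estimator. In this sense \eqref{eq:growth} is necessary up to logarithms.

Consider a conventional panel with $M$ of order $N$ and $m$ of order $T$. The necessary condition is then $N\ell^2=o(T^2)$. If non-collinearity is assumed only on stretches of order $T$, the slope can be unidentified within a distance of order $T^{-1/2}$, however large $N$ is.

\section{Dynamic Example}\label{sec:example}

We verify all assumptions for a first-order autoregression.

\begin{corollary}\label{cor:ar}
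Let $y_{it}=\beta y_{i(t-1)}+\lambda_i'f_t+e_{it}$ with fixed $|\beta|<1$, started in the infinite past. Let the errors be i.i.d.\ draws from a fixed sub-Gaussian distribution with mean zero and positive variance. Let the loadings and factors be nonrandom with norm at most a known $C_0$, and let the factors satisfy Assumption~\ref{ass:design} ii) with $\ell=L^3$. Each unit is observed from $t=1$ until it exits, and $\delta_{it}$ is any function of $\{e_{ju}:j\le N,\,u<t\}$ that is nonincreasing in $t$. Suppose that $\sum_i\delta_{iT}\lambda_i\lambda_i'\succeq c_0N\eye$ wpa1, that $n/(NT)$ converges in probability to a constant, and that $T^{1/2+\varepsilon}\le N\le T^{2-\varepsilon}$ for some $\varepsilon>0$. If $m$ is the largest multiple of $\ell$ not exceeding $\min(N,T/L)$, then
\[
\sqrt n\,(\tilde\beta-\beta)\overset{d}{\to}\mathcal N(0,1-\beta^2).
\]
\end{corollary}

The exit rule affects this limit only through the sample size. The variance $1-\beta^2$ is the efficiency bound that Hahn and Kuersteiner (2002) derive for the balanced Gaussian autoregression with individual effects.

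\section{Concluding Remarks}\label{sec:conclusion}

Under windowed design conditions, a growth condition, and stable residualized regressors, the normal limit known for conditionally random attrition remains attainable when attrition responds to past outcomes. Theorem~\ref{thm:lower} shows that the dependence of the rate on the window length cannot be avoided. Our results concern the estimator \eqref{eq:estimator} and not least squares. They require strong factors and a known $R$, and they exclude selection on current errors. We have not optimized the logarithmic factors or studied finite-sample performance and data-driven choices of $\ell$ and $m$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T.~B., M.~Weidner, and A.~Zeleneev. 2022. ``Robust Estimation and Inference in Panels with Interactive Fixed Effects.'' arXiv:2210.06639.

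Arora, S., and S.~Kale. 2007. ``A Combinatorial, Primal-Dual Approach to Semidefinite Programs.'' \emph{Proceedings of the ACM Symposium on Theory of Computing}.

Bai, J. 2009. ``Panel Data Models with Interactive Fixed Effects.'' \emph{Econometrica} 77: 1229--1279.

Bai, J., Y.~Liao, and J.~Yang. 2015. ``Unbalanced Panel Data Models with Interactive Effects.'' In \emph{The Oxford Handbook of Panel Data}, 149--170.

Cheng, Y., and R.~Ge. 2018. ``Non-Convex Matrix Completion Against a Semi-Random Adversary.'' arXiv:1803.10846.

Czarnowske, D., and A.~Stammann. 2020. ``Inference in Unbalanced Panel Data Models with Interactive Fixed Effects.'' arXiv:2004.03414. We refer to the revised version.

Czarnowske, D., and A.~Stammann. 2026. ``Inference for Fixed Effects Estimators when Panels are Unbalanced.'' arXiv:2607.10246.

Deshpande, Y., L.~Mackey, V.~Syrgkanis, and M.~Taddy. 2018. ``Accurate Inference for Adaptive Linear Models.'' \emph{Proceedings of the International Conference on Machine Learning}.

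Hahn, J., and G.~Kuersteiner. 2002. ``Asymptotically Unbiased Inference for a Dynamic Panel Model with Fixed Effects when Both $n$ and $T$ Are Large.'' \emph{Econometrica} 70: 1639--1657.

Hall, P., and C.~C.~Heyde. 1980. \emph{Martingale Limit Theory and Its Application}. Academic Press.

Khamaru, K., Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J.~Wainwright. 2021. ``Near-Optimal Inference in Adaptive Linear Regression.'' arXiv:2107.02266.

Moon, H.~R., and M.~Weidner. 2015. ``Linear Regression for Panel with Unknown Number of Factors as Interactive Fixed Effects.'' \emph{Econometrica} 83: 1543--1579.

Moon, H.~R., and M.~Weidner. 2017. ``Dynamic Linear Panel Regression Models with Interactive Fixed Effects.'' \emph{Econometric Theory} 33: 158--195.

Okubo, S. 2026. ``Identifying Panel Conditioning with Refreshment Samples: Sharp Bounds and Design Assumptions.'' arXiv:2610.01654.

Robins, J.~M., A.~Rotnitzky, and L.~P.~Zhao. 1994. ``Estimation of Regression Coefficients when Some Regressors Are Not Always Observed.'' \emph{Journal of the American Statistical Association} 89: 846--866.

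So, B.~S., and D.~W.~Shin. 1999. ``Recursive Mean Adjustment in Time-Series Inferences.'' \emph{Statistics \& Probability Letters} 43: 65--73.

Su, L., F.~Wang, and Y.~Wang. 2026. ``Estimation and Inference for Unbalanced Panel Data Models with Interactive Fixed Effects.'' Working paper version (2025): SSRN 5177283.

Tropp, J.~A. 2011. ``Freedman's Inequality for Matrix Martingales.'' \emph{Electronic Communications in Probability} 16: 262--270.

Vershynin, R. 2018. \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, J., R.~K.~W.~Wong, X.~Mao, and K.~C.~G.~Chan. 2021. ``Matrix Completion with Model-free Weighting.'' arXiv:2106.05850.

Widrow, B., and M.~E.~Hoff. 1960. ``Adaptive Switching Circuits.'' \emph{IRE WESCON Convention Record}, Part 4: 96--104.

\endgroup

\appendix
\section{Appendix}

\subsection{Derivation of Asymptotic Distribution}

The proof of Theorem~\ref{thm:main} has six parts. Part 1 collects concentration bounds. Parts 2 and 3 treat the estimated loadings and factors. Part 4 shows that the recursion in Algorithm~\ref{alg:inst} is stable and that the instruments are relevant. Part 5 proves i) and ii), and Part 6 proves iii).

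The positive constants $c,C$ depend only on the constants in the assumptions and may change from line to line. Bounds on random quantities hold wpa1, simultaneously for all blocks, windows, periods, and units concerned. We write $X\lesssim Y$ if $X\le L^aY$ in this sense for some constant $a$.

\medskip\noindent\textit{Part 1.}
Include the pilot assignment in $\cF_0$. Order the cells by period, with pilot units first within each period. Call an array \emph{predictable} if its $(i,t)$ element is measurable with respect to $\cF_t$ and the errors in earlier cells. By Assumption~\ref{ass:sampling} i), $e_{it}$ has the same distribution given this information as given $\cF_t$. The instruments are predictable, because they vanish for pilot units and use only pilot outcomes from the current period.

\begin{lemma}\label{lem:mart}
Consider at most $CT$ predictable arrays $(Z_{it})$ of matrices with at most $CNT$ rows and columns, each paired with nonrandom numbers $\zeta$ and $\varsigma$. Wpa1, every array for which $\max\norm{Z_{it}}_2\le\zeta$ and $\norm{\sum_{\cD}Z_{it}Z_{it}'}_2+\norm{\sum_{\cD}Z_{it}'Z_{it}}_2\le\varsigma^2$ satisfies
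\[
\Big\lVert\sum_{\cD}e_{it}Z_{it}\Big\rVert_2\le CL(\varsigma+\sqrt M\zeta).
\]
\end{lemma}

\begin{proof}
Let $e^*_{it}\coloneqq e_{it}\ind\{|e_{it}|\le\sqrt M\}$. The event $\{\sum_i\delta_{it}\le C_0M\}$ belongs to $\cF_t$. By Markov's inequality, the probability that $e^*_{it}\ne e_{it}$ in some observed cell is therefore at most $CT/M^2+o(1)=o(1)$. Also $|\EX[e^*_{it}\mid\cF_t]|\le CM^{-5/2}$, so these conditional means contribute at most $CTM^{-3/2}\zeta\le C\sqrt M\zeta$.

For the centered part, set $Z_{it}$ to zero when its norm exceeds $\zeta$, and use Corollary 1.3 of Tropp (2011). It concerns a $d_1\times d_2$ matrix martingale that starts at zero and has increments of spectral norm at most $r$. The probability that its spectral norm reaches $u$ while both predictable quadratic variations have spectral norm at most $s^2$ is at most $(d_1+d_2)\exp\{-u^2/(2s^2+2ru/3)\}$. Take $r=2\sqrt M\zeta$, $s^2=C\varsigma^2$, and $u$ a large multiple of $L(\varsigma+\sqrt M\zeta)$. The bound is then at most $(NT)^{-2}$, and a union bound finishes the proof.
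\end{proof}

\begin{lemma}\label{lem:resp}
a) For all sets $U$ of at most $C_0M$ units, all intervals $w$ of at most $m$ periods, and all $\Delta_{it}=g_i'h_t$ with $g_i,h_t\in\mathbb{R}^{2R}$,
\[
\sum_{U\times w}\xi_{it}\Delta_{it}^2\ge c\sum_{U\times w}\Delta_{it}^2-CML\max_i\norm{g_i}^2\max_t\norm{h_t}^2 .
\]
b) For all units $i$ and all intervals $w$ of $\ell$ periods, $\sum_{t\in w}\xi_{it}f_tf_t'\succeq c\ell\,\eye$.
\end{lemma}

\begin{proof}
Let $\phi_{it}\in[0,1]$ be $\cF_0$-measurable. Since $1-p(1-e^{-\phi})\le e^{-p\phi/2}$, we have $\EX[\exp\{\sum_i(c_0/2-\xi_{it})\phi_{it}\}\mid\cF_{t-q}]\le1$. Iterate this along each residue class of $t$ modulo $q$ and apply Markov's inequality. This gives
\begin{equation}\label{eq:chernoff}
\PR\Big(\sum\xi_{it}\phi_{it}<\frac{c_0}2\sum\phi_{it}-qu\Big)\le qe^{-u}.
\end{equation}
For a), rescale so that $\norm{g_i},\norm{h_t}\le1$, and round these vectors to a $(NT)^{-1}$-net of the unit ball. Both sums change by at most $C$. Since $m\le M$, there are at most $e^{CML}$ choices of $U$, $w$, and rounded vectors. Apply \eqref{eq:chernoff} with $\phi_{it}=\Delta_{it}^2$ on $U\times w$ and $u$ a large multiple of $ML$. For b), apply \eqref{eq:chernoff} to $\phi_{it}=(g'f_t)^2/C_0^2$ on $\{i\}\times w$, with $g$ in a $(NT)^{-1}$-net of the unit sphere and $u=CL$. Then use Assumption~\ref{ass:design} ii) and $\ell\ge L^3$.
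\end{proof}

By b), a unit is observed at least once in any $\ell$ consecutive periods of its spell. Hence $\cU_b\coloneqq\cU(\cB_{b-3}\cup\dots\cup\cB_b)$ is contained in $\cS_b$. Every spell of a unit in $\cS_b$ covers $\cB_{b-2}$, and $|\cS_b|\le C_0M$. The sets $\cU_b$ and $\cS_b$ do not depend on $\cP$. Hoeffding's inequality, applied conditionally on the data, gives deviations of order $\sqrt{ML}=o(M/L)$ for sums over pilot units. Thus, for $t\in\cB_b$,
\begin{equation}\label{eq:pilot}
|\cP_b|\le\frac{CM}L,\qquad
\sum_{i\in\cP_b}\delta_{it}\lambda_i\lambda_i'\succeq\frac{cM}L\eye,\qquad
\sum_{i\in\cU_b\setminus\cP}\delta_{it}\lambda_i\lambda_i'\succeq cM\eye .
\end{equation}

\medskip\noindent\textit{Part 2.}
Fix a block $b\ge4$. Let $\Lambda$ and $\widehat\Lambda$ have rows $\lambda_i'$ and $\hat\lambda_i'$ for $i\in\cS_b$.

\begin{lemma}\label{lem:load}
There is an $\cF_{(b-1)m}$-measurable matrix $H$ such that, with $A\coloneqq\Lambda-\widehat\Lambda H$,
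\[
\norm{\check\beta_b-\beta}\le CLm^{-1/2},\qquad\norm{A}\le CL\sqrt{M/m},\qquad\norm{H}+\norm{H^{-1}}\le C.
\]
Moreover, \eqref{eq:pilot} holds with $\hat\lambda_i$ in place of $\lambda_i$.
\end{lemma}

\begin{proof}
Sums run over $\cS_b\times\cB_{b-2}$. Let $F$ and $\widetilde F$ contain the true and fitted factors on $\cB_{b-2}$. Put $d\coloneqq\check\beta_b-\beta$, $\Delta\coloneqq\widehat\Lambda\widetilde F'-\Lambda F'$, and $Q^2\coloneqq\sum\delta_{it}(x_{it}'d+\Delta_{it})^2$. Comparing the objective with its value at the truth gives
\begin{equation}\label{eq:basic}
Q^2\le2\sum\delta_{it}e_{it}(x_{it}'d+\Delta_{it}).
\end{equation}
Summing Assumption~\ref{ass:design} iii) over windows gives $c_0Mm\norm d^2\le Q^2$, and hence $\sum\delta_{it}\Delta_{it}^2\le CQ^2$. On these cells $\delta_{it}\ge\xi_{it}$, so Lemma~\ref{lem:resp} a) gives $\norm\Delta^2\le C(Q^2+ML)$.

Let $E$ be the $N\times m$ matrix with entries $\delta_{it}e_{it}$ for $t\in\cB_{b-2}$. Let $E_x$ be the $N\times K$ matrix with rows $\sum_{t\in\cB_{b-2}}\delta_{it}e_{it}x_{it}'\ind\{\norm{x_{it}}\le\sqrt m\}$. Both include all $N$ units, so the selection of $\cS_b$ plays no role. Lemma~\ref{lem:mart} gives $\norm E_2\le CL\sqrt M$ and $\norm{E_x}_2\le CL\sqrt{Mm}$. Therefore
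\begin{align*}
\Big|\sum\delta_{it}e_{it}\Delta_{it}\Big|&\le\sqrt{2R}\,\norm E_2\norm\Delta\le CL\sqrt M\,(Q+\sqrt{ML}),\\
\Big\lVert\sum\delta_{it}e_{it}x_{it}\Big\rVert&\le|\cS_b|^{1/2}\norm{E_x}_2+\sqrt m\,\norm E_2\Big(\frac1m\sum\delta_{it}\norm{x_{it}}^4\Big)^{1/2}\le CLM\sqrt m .
\end{align*}
Now \eqref{eq:basic} gives $Q^2\le CL\sqrt M(Q+\sqrt{ML})$. Thus $Q+\norm\Delta\le CL\sqrt M$, which also bounds $d$.

Set $H\coloneqq\widetilde F'F(F'F)^{-1}$, so that $A=-\Delta F(F'F)^{-1}$. Since $F'F\succeq c_0m\eye$, the bounds on $\norm A$ and $\norm H$ follow. On each set of observed rows in \eqref{eq:pilot}, the smallest singular value of $\Lambda$ exceeds $2\norm A$. On these rows, the smallest singular value of $\widehat\Lambda H$ is therefore at least half that of $\Lambda$. With $\norm H\le C$ this gives \eqref{eq:pilot} for $\hat\lambda_i$. With $\norm{\widehat\Lambda}\le C\sqrt M$ it gives $\norm{H^{-1}}\le C$.
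\end{proof}

\medskip\noindent\textit{Part 3.}
Let $\varrho_b\coloneqq\norm{\sum_{t\in\cB_b}v_tv_t'}_2$.

\begin{lemma}\label{lem:weights}
$\sum_{b=4}^{\bar b}\varrho_b=O_P(\bar bL^3\ell M)$.
\end{lemma}

\begin{proof}
We have $\norm{v_t}^2\le\kappa$, and $e^u\le1+2u$ on $[0,1]$. The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric matrices gives
\[
\tr\exp(\log G_t+v_tv_t'/\kappa)\le\tr G_t+2v_t'G_tv_t/\kappa .
\]
Take logarithms and sum along a residue class $\mathcal R\subset\cB_b$ modulo $\ell$. This yields
\begin{equation}\label{eq:mw}
\Big\lVert\sum_{t\in\mathcal R}v_tv_t'\Big\rVert_2\le\kappa\log N+2\sum_{t\in\mathcal R}\frac{v_t'G_tv_t}{\tr G_t}.
\end{equation}
The first term of the last sum is at most $\kappa$. For the later terms, $\cP_b$ and $G_t$ are $\cF_{t-q}$-measurable because $\ell>q$. The weights $s_{it}\xi_{it}/p_{it}$ are feasible once $L\ge1/c_0$. Write their difference from $\hat s_t$ as $v_t^0+v_t^1$, where
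\[
v^0_{it}\coloneqq s_{i(t-q)}(\xi_{it}/p_{it}-1).
\]
By optimality of $\omega_t$,
\[
\frac{v_t'G_tv_t}{\tr G_t}\le2Y_t+2\norm{v_t^1}^2,\qquad Y_t\coloneqq\frac{(v_t^0)'G_tv_t^0}{\tr G_t}.
\]
Assumption~\ref{ass:sampling} iii) gives $\EX[Y_t\mid\cF_{t-q}]\le1/c_0$. The entry $v^1_{it}$ is bounded, and it vanishes if $s_{it}=s_{i(t-q)}=\hat s_{it}$. All three indicators equal one while the spell lasts, by Lemma~\ref{lem:resp} b). All three equal zero from $\ell$ periods after its end. Hence $\sum_t\norm{v_t^1}^2\le CM\ell$ in each block. Summing \eqref{eq:mw} over classes and blocks gives $\sum_b\varrho_b\le C\bar bL^3\ell M+4\sum_tY_t$. Finally, $\sum_tY_t=O_P(T)$ and $T\le2\bar bM$.
\end{proof}

In the rest of this part and in Part 4, we assume that the trial slope is $\cF_{(b-1)m+1}$-measurable and satisfies
\begin{equation}\label{eq:trial}
\epsilon_b\coloneqq\norm{\beta^\circ-\beta}\lesssim m^{-1/2}.
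\end{equation}
We number the periods of the block $1,\dots,m$ and define
\[
H_t\coloneqq\Psi_t^{-1}\sum_{i\in\cP_b}\hat s_{it}\hat\lambda_i\lambda_i',\qquad
\nu_t\coloneqq\Psi_t^{-1}\sum_{i\in\cP_b}\omega_{it}\hat\lambda_ie_{it}.
\]
Note that $H_t$, $\Psi_t$, and $\omega_t$ are known before the errors of period $t$ are drawn.

\begin{lemma}\label{lem:factor}
We have $\hat f_t=H_tf_t+\rho_t+\nu_t$, where $\norm{H_t-H}+\norm{\rho_t}\lesssim m^{-1/2}$, $\norm{\nu_t}\lesssim M^{-1/2}$, and
\[
\sum_{t<m}\norm{H_{t+1}^{-1}-H_t^{-1}}\lesssim1,\qquad
\sum_{t\le m}\norm{\rho_t}\lesssim\sqrt{\varrho_b/M}+m\epsilon_b .
\]
\end{lemma}

\begin{proof}
Since $\hat s_{it}\ge\delta_{it}$, Lemma~\ref{lem:load} gives $\Psi_t\succeq\sum_{\cP_b}\delta_{it}\hat\lambda_i\hat\lambda_i'\succeq(cM/L)\eye$. Let $A_i'$ be row $i$ of $A$. Then
\[
y_{it}-x_{it}'\beta^\circ=\hat\lambda_i'Hf_t+A_i'f_t+x_{it}'(\beta-\beta^\circ)+e_{it}.
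\]
Lemma~\ref{lem:mart} and the Cauchy--Schwarz inequality give $\norm{\nu_t}\lesssim M^{-1/2}$ and
\[
\norm{\check f_t-Hf_t}\lesssim M^{-1/2}\norm A+\epsilon_b+M^{-1/2}\lesssim m^{-1/2}.
\]
Substituting $\omega_{it}=\hat s_{it}+v_{it}$ into the definition of $\hat f_t$ gives the decomposition, with
\[
\rho_t=\Psi_t^{-1}\sum_{i\in\cP_b}\hat\lambda_i\Big\{v_{it}A_i'f_t+v_{it}\hat\lambda_i'(Hf_t-\check f_t)+\omega_{it}x_{it}'(\beta-\beta^\circ)\Big\}.
\]
Also $H_t-H=\Psi_t^{-1}\sum_i\hat s_{it}\hat\lambda_iA_i'$. The uniform bounds follow from $|v_{it}|\le L$ and $\omega_{it}\le L\delta_{it}$. In particular, $\norm{H_t}+\norm{H_t^{-1}}\le C$.

Each entry of $\sum_iv_{it}\hat\lambda_iA_i'$ equals $v_t'g$ for a vector $g$ that does not depend on $t$ and has $\norm g\le C\norm A$. The same holds for $\sum_iv_{it}\hat\lambda_i\hat\lambda_i'$ with $\norm g\le C\sqrt M$. Since $\sum_t(v_t'g)^2\le\varrho_b\norm g^2$, we get $\sum_t\norm{\rho_t}^2\lesssim\varrho_b/(Mm)+m\epsilon_b^2$. The Cauchy--Schwarz inequality gives the bound on $\sum_t\norm{\rho_t}$.

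Finally, $\norm{H_{t+1}-H_t}\lesssim M^{-1}\sum_i|\hat s_{i(t+1)}-\hat s_{it}|$, and each $\hat s_{it}$ changes at most once. This bounds the total variation of $H_t$, and hence that of $H_t^{-1}$.
\end{proof}

Together with Lemma~\ref{lem:resp} b), this implies that for every unit $i$ and window $w$,
\begin{equation}\label{eq:excite}
\norm{\hat f_t-Hf_t}\lesssim m^{-1/2},\qquad\norm{\hat f_t}\le C,\qquad\sum_{t\in w}\xi_{it}\hat f_t\hat f_t'\succeq c\ell\,\eye .
\end{equation}

\medskip\noindent\textit{Part 4.}
From now on, vectors and matrices indexed by units are restricted to $\cM_b$. Steps 2 and 3 of Algorithm~\ref{alg:inst} are linear in $\bar x$. We therefore fix a unit vector $d\in\mathbb{R}^K$ and let $x_t$, $\bar x_t$, and $z_t$ have entries $\delta_{it}x_{it}'d$, $\bar x_{it}'d$, and $z_{it}'d$. All bounds are uniform in $d$. Let $\Pi_t$ be the orthogonal projector onto the vectors that vanish on the units missing in period $t$ and are orthogonal to the columns of $\widehat\Lambda$. The recursion reads
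\begin{equation}\label{eq:filter}
z_t=\Pi_t(\bar x_t-\Gamma_{t-1}\hat f_t),\qquad\Gamma_t=\Gamma_{t-1}+\eta z_t\hat f_t',\qquad\Gamma_0=0.
\end{equation}
Here $\norm{\bar x_t}^2\le CM$ and $\eta\ell=1/L$. We write $\gamma_{it}'$ for row $i$ of $\Gamma_t$.

\begin{lemma}\label{lem:filter}
We have $\norm{\gamma_{it}}\le CL$, $\norm{z_{it}}\le CL$, and $\norm{z_t}^2\le CM$. For each window $w$, there is a matrix $\widetilde\Gamma$ with $\norm{\widetilde\Gamma}^2\le CM$ such that $\norm{\Pi_t(\Gamma_{t-1}-\widetilde\Gamma)}\le C\sqrt M/L$ for all $t\in w$.
\end{lemma}

\begin{proof}
Let $w_k\coloneqq\{k\ell+1,\dots,(k+1)\ell\}$ and $\Gamma^k\coloneqq\Gamma_{k\ell}$, with rows $(\gamma_i^k)'$. Let $\cI_0\coloneqq\cM_b$, and for $k\ge1$ let $\cI_k$ contain the units of $\cM_b$ whose spell includes period $k\ell$. These sets decrease and contain $\cU_b\setminus\cP$, so $\sum_{\cI_k}\hat\lambda_i\hat\lambda_i'\succeq cM\eye$. Units observed during $w_k$ belong to $\cI_k$. Units in $\cI_{k+1}$ have $\delta_{it}\ge\xi_{it}$ throughout $w_k$.

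Regress $\Gamma^k$ on $\widehat\Lambda$ using the rows in $\cI_k$. Denote the coefficient by $\Theta_k$ and the residual, extended by zero rows, by $\widetilde\Gamma^k$. Put
\[
V_k\coloneqq\norm{\widetilde\Gamma^k}/\sqrt M,\qquad\bar V\coloneqq\max_kV_k,\qquad\bar\gamma\coloneqq1+\max_{i,k}\norm{\gamma_i^k}.
\]
We bound $\bar V$ in terms of $\bar\gamma$, and then $\bar\gamma$ in terms of $\bar V$.

\emph{Movement within a window.} For $t\in w_k$ we have $\Pi_t\Gamma^k=\Pi_t\widetilde\Gamma^k$. Hence $\norm{z_t}\le C\sqrt M(1+V_k)+C\norm{\Gamma_{t-1}-\Gamma^k}$. Also $\norm{\Gamma_t-\Gamma^k}\le(C/L)\max_{u\in w_k}\norm{z_u}$. For large $L$, these two inequalities give
\begin{equation}\label{eq:within}
\norm{z_t}\le C\sqrt M(1+V_k),\qquad\norm{\Gamma_t-\Gamma^k}\le C\sqrt M(1+V_k)/L .
\end{equation}

\emph{Bound on $\bar V$.} By the definition of $V_{k+1}$ and because $z_t'\widetilde\Gamma^k=z_t'\Gamma^k$,
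\[
MV_{k+1}^2\le\norm{\widetilde\Gamma^k+\Gamma^{k+1}-\Gamma^k}^2
=MV_k^2+\sum_{t\in w_k}\big(2\eta z_t'\Gamma_{t-1}\hat f_t+\eta^2\norm{z_t}^2\norm{\hat f_t}^2\big).
\]
By \eqref{eq:filter} and \eqref{eq:within},
\[
2z_t'\Gamma_{t-1}\hat f_t\le\norm{\bar x_t}^2-\norm{\Pi_t\Gamma_{t-1}\hat f_t}^2
\le CM-\tfrac12\norm{\Pi_t\Gamma^{k+1}\hat f_t}^2+CM(1+V_k^2)/L^2 .
\]
The vector $\Pi_t\Gamma^{k+1}\hat f_t$ has entries $\delta_{it}\Delta_{it}$, where $\Delta_{it}=\hat f_t'\gamma_i^{k+1}-\hat\lambda_i'\vartheta_t$ and the regression coefficient satisfies $\norm{\vartheta_t}\le C\bar\gamma$. Apply Lemma~\ref{lem:resp} a) on $\cI_{k+1}\times w_k$ with $g_i=(\gamma_i^{k+1},\bar\gamma\hat\lambda_i)$ and $h_t=(\hat f_t,-\vartheta_t/\bar\gamma)$. Since $\sum_{i\in\cI_{k+1}}\Delta_{it}^2\ge\norm{\widetilde\Gamma^{k+1}\hat f_t}^2$, \eqref{eq:excite} gives
\[
\sum_{t\in w_k}\norm{\Pi_t\Gamma^{k+1}\hat f_t}^2\ge c\ell MV_{k+1}^2-CML\bar\gamma^2 .
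\]
The last three displays combine to
\[
(1+c/L)V_{k+1}^2\le(1+C/L^2)V_k^2+(C/L)(1+L\bar\gamma^2/\ell).
\]
Since $V_0=0$ and $\ell\ge L^3$, induction gives
\begin{equation}\label{eq:Vbar}
\bar V\le C(1+\bar\gamma/L).
\end{equation}

\emph{Bound on $\bar\gamma$.} Let $D_k\coloneqq L+\bar V+\max_{j\le k}\norm{\Theta_j}$, which is nondecreasing in $k$. Let $\alpha_t$ be the coefficient of the cross-sectional regression that defines $z_t$. By \eqref{eq:within}, $\norm{\alpha_t}\le CD_k$ on $w_k$. Row $i$ of \eqref{eq:filter} is
\[
\gamma_{it}=(\eye-\eta\delta_{it}\hat f_t\hat f_t')\gamma_{i(t-1)}+\eta\delta_{it}(\bar x_{it}'d-\hat\lambda_i'\alpha_t)\hat f_t .
\]
Each matrix $\eye-\eta\delta_{it}\hat f_t\hat f_t'$ has spectral norm at most one. Their product over $w_k$ equals $\eye-\eta\sum_{w_k}\delta_{it}\hat f_t\hat f_t'+O(L^{-2})$. For $i\in\cI_{k+1}$, its norm is at most $1-c/L$ by \eqref{eq:excite}, so
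\[
\norm{\gamma_i^{k+1}}\le(1-c/L)\norm{\gamma_i^k}+CD_k/L .
\]
Within any window, including the one in which the unit leaves, the norm grows by at most $CD_k/L$. After exit it is constant. Hence
\begin{equation}\label{eq:row}
\norm{\gamma_{it}}\le CD_k\quad\text{for all $i$ and all }t\le(k+1)\ell .
\end{equation}

It remains to control $\Theta_k$. The increment $\Gamma^{k+1}-\Gamma^k$ is supported on $\cI_k$ and orthogonal to $\widehat\Lambda$. Thus $\sum_{\cI_k}\hat\lambda_i(\gamma_i^{k+1}-\Theta_k'\hat\lambda_i)'=0$, and
\[
\Theta_{k+1}-\Theta_k=-\Big(\sum_{\cI_{k+1}}\hat\lambda_i\hat\lambda_i'\Big)^{-1}\sum_{\cI_k\setminus\cI_{k+1}}\hat\lambda_i(\gamma_i^{k+1}-\Theta_k'\hat\lambda_i)' .
\]
By \eqref{eq:row}, $D_{k+1}\le D_k(1+C|\cI_k\setminus\cI_{k+1}|/M)$. Each unit leaves only once, so $\sum_k|\cI_k\setminus\cI_{k+1}|\le C_0M$. Therefore $D_k\le CD_0=C(L+\bar V)$.

\emph{Conclusion.} By \eqref{eq:Vbar} and \eqref{eq:row}, $\bar\gamma\le C(L+\bar\gamma/L)$. As $\bar\gamma$ is finite, it follows that $\bar\gamma\le CL$, $\bar V\le C$, and $D_k\le CL$. The claims now follow from \eqref{eq:within}, \eqref{eq:row}, and the bound on $\alpha_t$, with $\widetilde\Gamma=\widetilde\Gamma^k$ on $w_k$.
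\end{proof}

Summing \eqref{eq:filter} and telescoping $\norm{\Gamma_t}^2$ gives the identities
\begin{equation}\label{eq:identities}
\sum_{t\le m}z_t\hat f_t'=\frac{\Gamma_m}\eta,\qquad
\sum_{t\le m}z_t'\Gamma_{t-1}\hat f_t=\frac{\norm{\Gamma_m}^2}{2\eta}-\frac\eta2\sum_{t\le m}\norm{z_t}^2\norm{\hat f_t}^2 .
\end{equation}

\begin{lemma}\label{lem:relevance}
$\sum_{t\le m}z_t'x_t\ge cMm$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:design} i) and \eqref{eq:pilot} give $\norm{x_t-\bar x_t}^2\le CM/L^2$ and $\sum_{\cP_b}\delta_{it}\norm{x_{it}}^2\le CM/\sqrt L$. On a window $w$, Lemma~\ref{lem:filter} shows that $z_t$ is within $C\sqrt M/L$ of $\Pi_t(x_t-\widetilde\Gamma\hat f_t)$. The latter vector has entries $\delta_{it}(x_{it}'d-\Delta_{it})$ for a matrix $\Delta$ of rank at most $2R$. Extend $\Delta$ by zero on the pilot rows and apply Assumption~\ref{ass:design} iii). This gives
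\[
\sum_{t\in w}\norm{\Pi_t(x_t-\widetilde\Gamma\hat f_t)}^2\ge c_0M\ell-CM\ell/\sqrt L ,
\]
and hence $\sum_{t\le m}\norm{z_t}^2\ge cMm$. Since $z_t'\bar x_t=\norm{z_t}^2+z_t'\Gamma_{t-1}\hat f_t$, \eqref{eq:identities} gives $\sum z_t'\bar x_t\ge(1-C\eta)\sum\norm{z_t}^2$. Replacing $\bar x_t$ by $x_t$ changes the sum by at most $CMm/L$.
\end{proof}

\begin{lemma}\label{lem:remainder}
$\big|\sum_{t\le m}z_t'\Lambda f_t\big|\lesssim Mm^{-1/2}\big(\ell+\sum_{t\le m}\norm{\rho_t}\big)$.
\end{lemma}

\begin{proof}
Because $z_t'\widehat\Lambda=0$, Lemma~\ref{lem:factor} gives
\[
\sum_tz_t'\Lambda f_t=\sum_tz_t'AH_t^{-1}\hat f_t-\sum_tz_t'AH_t^{-1}\rho_t-\sum_tz_t'AH_t^{-1}\nu_t .
\]
The first sum equals $\eta^{-1}\sum_t\langle\Gamma_t-\Gamma_{t-1},AH_t^{-1}\rangle$. By summation by parts, its absolute value is at most
\[
\eta^{-1}\norm A\max_t\norm{\Gamma_t}\Big(\norm{H_m^{-1}}+\sum_{t<m}\norm{H_{t+1}^{-1}-H_t^{-1}}\Big)\lesssim\ell Mm^{-1/2}.
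\]
The second sum is at most $C\sqrt M\norm A\sum_t\norm{\rho_t}$ in absolute value.

For the third sum, write
\[
z_t=z_t^0-\Pi_t\Gamma_{t-1}(\rho_t+\nu_t),\qquad z_t^0\coloneqq\Pi_t(\bar x_t-\Gamma_{t-1}H_tf_t).
\]
The vector $z_t^0$ does not involve the errors of period $t$, and $\norm{z_t^0}\lesssim\sqrt M$. Its contribution is a sum of pilot errors $e_{jt}$ with predictable coefficients $(z_t^0)'AH_t^{-1}\Psi_t^{-1}\hat\lambda_j\omega_{jt}$, which are $\lesssim m^{-1/2}$ in absolute value. By Lemma~\ref{lem:mart}, this contribution is $\lesssim\sqrt M$. The remaining contribution is at most
\[
C\norm A\sum_t\norm{\Gamma_{t-1}}\,\norm{\rho_t+\nu_t}\,\norm{\nu_t}\lesssim\sqrt M .
\]
Finally, $\sqrt M\le Mm^{-1/2}$ because $m\le M$.
\end{proof}

\medskip\noindent\textit{Part 5.}
Lemma~\ref{lem:relevance} holds for every unit vector $d$. The matrix $\sum z_{it}x_{it}'$, summed over $j$ blocks, is therefore invertible, and its inverse has norm at most $C/(jMm)$.

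In Step 1 of Algorithm~\ref{alg:inference}, condition \eqref{eq:trial} holds by Lemma~\ref{lem:load}. In each block, $\norm{\sum z_{it}e_{it}}\lesssim\sqrt{Mm}\le M$ by Lemmas~\ref{lem:mart} and~\ref{lem:filter}. Lemma~\ref{lem:remainder} and the uniform bound $\norm{\rho_t}\lesssim m^{-1/2}$ then give
\[
\norm{\hat\beta_b-\beta}\lesssim m^{-1}+\ell m^{-3/2}.
\]
Thus \eqref{eq:trial} also holds in Step 2, and there $m\epsilon_b\lesssim\ell$. By Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality, $\sum_b\sqrt{\varrho_b/M}=O_P(\bar bL^{3/2}\sqrt\ell)$. Summing Lemma~\ref{lem:remainder} over blocks and using the last bound of Lemma~\ref{lem:factor}, we obtain
\begin{equation}\label{eq:expansion}
n\widehat W(\tilde\beta-\beta)=\sum_{\cD}z_{it}e_{it}+O_P\big(L^aMT\ell m^{-3/2}\big).
\end{equation}
Since $\bar b\ge10$, we have $\norm{(n\widehat W)^{-1}}\le C/(MT)$.

We use the following consequence of Lenglart's inequality. A martingale whose predictable quadratic variation is $O_P(r^2)$ is $O_P(r)$, and likewise with $o_P$. As $\sum_{\cD}\norm{z_{it}}^2\le CMT$, the sum in \eqref{eq:expansion} is $O_P(\sqrt{MT})$. This proves i).

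Under \eqref{eq:growth}, the remainder in \eqref{eq:expansion} is $o_P(\sqrt{MT})$. Setting $z_{it}$ to zero when $\norm{z_{it}}>CL$ preserves predictability and changes nothing wpa1. The conditional fourth moments of the terms $z_{it}e_{it}/\sqrt{MT}$ then sum to $O_P(L^4/(MT))=o_P(1)$, and their conditional covariance matrices sum to a matrix that converges by hypothesis. These are the conditions of the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1, with a constant limiting variance). Hence $(MT)^{-1/2}\sum z_{it}e_{it}$ is asymptotically normal with mean zero and that covariance matrix.

Next,
\[
\hat e_{it}-e_{it}=x_{it}'(\beta-\tilde\beta)+A_i'f_t+\hat\lambda_i'(Hf_t-\hat f_t).
\]
The sum of its squares over the cells with $z_{it}\neq0$ is $O_P(L^aMT/m)$, by i), Lemma~\ref{lem:load}, and \eqref{eq:excite}. Since $\sum_{\cD}e_{it}^2=O_P(MT)$ and $\norm{z_{it}}\le CL$, the Cauchy--Schwarz inequality gives $\sum(\hat e_{it}^2-e_{it}^2)z_{it}z_{it}'=o_P(MT)$. The martingale $\sum(e_{it}^2-\sigma_{it}^2)z_{it}z_{it}'$ is $O_P(L^2\sqrt{MT})$. Thus $n\widehat\Omega/(MT)$ converges to the limiting covariance matrix, which proves ii).

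\medskip\noindent\textit{Part 6.}
We first show that
\begin{equation}\label{eq:equiv}
\sum_{\cD}\norm{z_{it}-\ddot x_{it}}^2=o_P(MT).
\end{equation}
Call an observed cell \emph{used} if it lies in $\cM_b\times\cB_b$ for some $5\le b\le\bar b$. There are three kinds of unused observed cells. At most $CMm$ lie outside these blocks. At most $CMT/L$ lie in the sets $\cP_b\times\cB_b$. In the rest, a unit is observed in $\cB_b$ but is not in $\cS_b$. By Lemma~\ref{lem:resp} b), such a unit entered after the start of $\cB_{b-3}$, so there are at most $4Nm$ such cells. The total is $o(MT)$.

Since $\sum_{\cD}\norm{\ddot x_{it}}^4\le CMT$, the unused cells contribute $o_P(MT)$ to $\sum_{\cD}\norm{\ddot x_{it}}^2$. By the Cauchy--Schwarz inequality, \eqref{eq:orth} remains true when they are deleted.

Fix a regressor $k$ and take $d$ to be the $k$-th coordinate vector. Let $u_t$ have entries $\delta_{it}\ddot x_{it,k}$ and let $\Gamma^*$ have rows $(\gamma_{ik}^*)'$, for $i\in\cM_b$. Write $g_t\approx\tilde g_t$ if $\sum_t\norm{g_t-\tilde g_t}^2=o_P(MT)$, where sums over $t$ now cover all blocks $b\ge5$. We have
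\[
\norm{u_t-\Pi_tu_t}^2\le\frac CM\norm{\widehat\Lambda'u_t}^2\le\frac CM\big(\norm{\Lambda'u_t}^2+\norm A^2\norm{u_t}^2\big),
\]
so $\Pi_tu_t\approx u_t$ by \eqref{eq:orth}. Moreover, $\bar x_t\approx x_t$, $\Pi_t\Lambda\alpha_{tk}^*=\Pi_tA\alpha_{tk}^*\approx0$, and $\Gamma^*f_t\approx\Gamma^*H^{-1}\hat f_t$. Consequently,
\[
z_t\approx u_t+h_t,\qquad h_t\coloneqq\Pi_t(\Gamma^*H^{-1}-\Gamma_{t-1})\hat f_t .
\]
Lemma~\ref{lem:filter} gives $\norm{h_t}^2\le CM$, and hence
\[
\sum_t\norm{h_t}^2=\sum_tz_t'h_t-\sum_tu_t'h_t+o_P(MT).
\]

Condition \eqref{eq:growth} implies $L^a\ell/m\to0$ for every $a$. By \eqref{eq:identities} and Lemma~\ref{lem:filter}, both $\sum z_t'\Gamma^*H^{-1}\hat f_t$ and $\sum z_t'\Gamma_{t-1}\hat f_t$ are then $o(Mm)$ in each block. So $\sum_tz_t'h_t=o_P(MT)$.

For the other sum, let $\Xi_w\coloneqq\Gamma^*-\widetilde\Gamma H$ on window $w$. Then $\norm{\Xi_w}^2\le CM$ and $h_t\approx\Pi_t\Xi_wf_t$. Using $\Pi_tu_t\approx u_t$ and \eqref{eq:orth},
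\[
\Big|\sum_tu_t'h_t\Big|\le C\sqrt{MT/\ell}\,\Big(\sum_w\Big\lVert\sum_{t\in w}u_tf_t'\Big\rVert^2\Big)^{1/2}+o_P(MT)=o_P(MT).
\]
Thus $h_t\approx0$, and \eqref{eq:equiv} follows.

By \eqref{eq:equiv}, $(MT)^{-1}\sum\sigma_{it}^2z_{it}z_{it}'\overset{p}{\to}\Omega$, which is the hypothesis of ii). Now let $z_t$ be the instrument for any regressor and let $x_t,u_t,\Gamma^*$ belong to regressor $k$. Then
\[
\sum_tz_t'(x_t-u_t)=\sum_tz_t'A\alpha^*_{tk}+\sum_tz_t'\Gamma^*f_t=o_P(MT),
\]
by Lemma~\ref{lem:load}, \eqref{eq:excite}, and \eqref{eq:identities}. Together with \eqref{eq:equiv}, this gives $n\widehat W/(MT)\overset{p}{\to}W$. Part iii) follows from \eqref{eq:expansion} and the central limit theorem of Part 5.\qed

\subsection{Derivation of the Lower Bound}

\noindent\textit{Part 1: Design.}
For $0\le k<\lceil T/(4m)\rceil$, schedule a cohort of $M$ consecutively numbered units for the periods in $(4mk,4mk+8m]\cap[1,T]$. Any remaining units never enter. Every set of $4m$ consecutive periods lies within the schedule of one cohort and meets the schedules of at most three. Let $f_t=1$, $\xi_{it}=1$, $\ell_0\coloneqq\lfloor\ell/3\rfloor$, and
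\[
x_{it}\coloneqq\ind\{\lfloor t/\ell_0\rfloor\equiv i\ (\mathrm{mod}\ 3)\}.
\]
The errors are independent standard normal, with density $\varphi$, and units are independent. We construct one process with slope $0$ and one with slope $\theta\coloneqq c_1\psi\ell m^{-3/2}\le1/2$.

\medskip\noindent\textit{Part 2: Exit rules.}
Fix a unit, drop its index, and number its scheduled periods from one. Put $\mu_t\coloneqq\lambda+\beta x_t$, $d_t\coloneqq\theta(x_{t+1}-x_t)$, and $y^t\coloneqq(y_1,\dots,y_t)$. Under both slopes, draw $\mu_1$ uniformly on $[1,2]$. This defines $\lambda\in[1/2,2]$. Starting from $h_1(\mu)\coloneqq\ind\{1\le\mu\le2\}$, define
\[
g_t(y^t,\mu)\coloneqq h_t(y^{t-1},\mu)\varphi(y_t-\mu),\qquad
h_{t+1}(y^t,\mu)\coloneqq\min\{g_t(y^t,\mu),\,g_t(y^t,\mu-d_t)\}.
\]
A unit that is present in period $t$ stays for the next scheduled period with probability
\[
\frac{h_{t+1}(y^t,\mu_{t+1})}{g_t(y^t,\mu_t)}.
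\]
This ratio is at most one, because $\mu_t=\mu_{t+1}$ under slope $0$ and $\mu_t=\mu_{t+1}-d_t$ under slope $\theta$. It depends only on $\lambda$ and past outcomes, so Assumption~\ref{ass:sampling} holds.

We claim that under both slopes, $h_t$ is the sub-density of $(y^{t-1},\mu_t)$ on the event that the unit is present in period $t$. This is true for $t=1$. If it is true for $t$, then $g_t$ is the sub-density of $(y^t,\mu_t)$ on that event. Multiplying by the staying probability and changing variables from $\mu_t$ to $\mu_{t+1}$ proves it for $t+1$.

The observed history ``outcomes $y^t$, then early exit'' therefore has density $\int(g_t-h_{t+1})\,d\mu$. A completed schedule of length $\tau$ has density $\int g_\tau\,d\mu$. Neither depends on which of the two slopes is true, so the observed data have the same distribution.

\medskip\noindent\textit{Part 3: Amount of attrition.}
Products, shifts, and minima preserve log-concavity, so $g_t$ is log-concave in $\mu$. Its upper level sets are intervals. Intersecting an interval with its shift by $d_t$ shortens it by at most $|d_t|$. Integrating over levels gives
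\[
\int(g_t-h_{t+1})\,d\mu\le|d_t|\sup_\mu g_t(y^t,\mu)\le|d_t|\sup_{1\le\mu\le2}\prod_{u\le t}\varphi(y_u-\mu).
\]
The last step uses $h_{u+1}\le g_u$ for all $u$. By sufficiency of the sample mean $\bar y$, the supremum integrates over $y^t$ to
\[
\int\sup_{1\le\mu\le2}\sqrt t\,\varphi\big(\sqrt t(\bar y-\mu)\big)\,d\bar y=1+\sqrt{t/(2\pi)}.
\]
The regressor changes at most $Cm/\ell$ times during a schedule, and $t\le8m$. The probability of early exit is thus at most $C\theta m^{3/2}/\ell$, which is at most $\psi$ if $c_1$ is small.

\medskip\noindent\textit{Part 4: Conclusion.}
By Hoeffding's inequality, wpa1 every cohort has at least $M/10$ units in each residue class modulo 3 that complete their schedule. On any $\ell$ consecutive periods, the regressor matrix of these units consists of three blocks of ones with disjoint rows and disjoint columns. Each block has at least $M/10$ rows and $\ell_0$ columns. The squared distance of this matrix from the matrices of rank two is therefore at least $M\ell_0/10$. This verifies Assumption~\ref{ass:design} iii). Parts i) and ii) of that assumption follow from $|x_{it}|\le1$, $f_t=1$, and $\lambda_i\in[1/2,2]$. This proves Theorem~\ref{thm:lower} i).

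Take $\psi=1/2$. Under one of the two processes, any estimator errs by at least $\theta/2$ with probability at least $1/2$. Next take the same design with $\lambda_i=1$, no early exit, and slopes $0$ and $\theta_1\coloneqq(MT)^{-1/2}/2$. Since $n\le2MT$, the Kullback--Leibler divergence is at most $1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$. Under one of these two slopes, any estimator errs by at least $\theta_1/2$ with probability at least $1/4$. Using the pair with the larger separation proves ii).\qed

\subsection{Dynamic Example: Verification of the Assumptions}

Take $M=N$. Assumption~\ref{ass:sampling} holds with $\xi_{it}=1$. The restrictions on $N$ and $T$ imply Assumption~\ref{ass:dim}, condition \eqref{eq:growth}, and $m=o(T)$. Let $\sigma^2$ be the error variance and write
\[
x_{it}=y_{i(t-1)}=\lambda_i'\alpha_t^*+\ddot x_{it},\qquad
\alpha_t^*\coloneqq\sum_{j\ge1}\beta^{j-1}f_{t-j},\qquad
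\ddot x_{it}\coloneqq\sum_{j\ge1}\beta^{j-1}e_{i(t-j)} .
\]
Then $\alpha_t^*$ is bounded and $\EX[\ddot x_{it}^2]=\sigma_x^2\coloneqq\sigma^2/(1-\beta^2)$.

For an interval $w$ of $\ell$ periods, let $\ddot X_w$ be the $N\times\ell$ matrix of the $\ddot x_{it}$, including the unobserved ones. The linear map from $e$ to $\ddot x$ has operator norm at most $1/(1-|\beta|)$. Wpa1, the following four bounds therefore hold for all $i$, $t$, and $w$:
\begin{gather*}
\Big|\sum_{u\in w}\ddot x_{iu}^2-\ell\sigma_x^2\Big|\le C\sqrt{\ell L},\qquad
\Big\lVert\sum_{u\in w,\,u\le t}f_u\ddot x_{iu}\Big\rVert\le C\sqrt{\ell L},\\
\norm{\ddot X_w}_2^2\le CN,\qquad\sum_j\ddot x_{jt}^4\le CN .
\end{gather*}
The first three follow from the Hanson--Wright inequality, the sub-Gaussian Hoeffding inequality, and the net argument for the spectral norm (Vershynin 2018, Sections 6.2, 2.6, and 4.4). The fourth fails with probability $O(N^{-3})$ for each $t$, by Markov's inequality for the sixth moment of the centered sum, and $T\le N^2$. None of these bounds involves the exit rule.

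The units that never exit form a set $U$ with $|U|\ge cN$, and $U\subset\cU(J)$ for all $J$. Assumption~\ref{ass:design} i) and ii) follow from the fourth bound and the hypotheses. If $\Delta$ has rank at most $2R$, then $(\Delta_{it}-\lambda_i'\alpha_t^*)$ has rank at most $3R$. Hence
\[
\sum_{U\times w}(x_{it}-\Delta_{it})^2\ge\sum_{U\times w}\ddot x_{it}^2-3R\norm{\ddot X_w}_2^2\ge cN\ell,
\]
which is Assumption~\ref{ass:design} iii).

By the second bound, the second term in \eqref{eq:orth} is at most $CNTL/\ell$. In the first term, replace $\delta_{it}$ by its value at the start of the window. This affects at most one window per unit, and the affected cells have $\sum\ddot x_{it}^2\le CN\ell$. After the replacement, each window contributes at most $C\norm{\ddot X_w}_2^2$. The first term is thus at most $C(N\ell+NT/\ell)=o(NT)$.

Finally, the first bound gives $\sum_{\cD}\ddot x_{it}^2=n\sigma_x^2+o_P(NT)$. Let $\bar p>0$ be the limit of $n/(NT)$. Assumption~\ref{ass:stable} then holds with $W=\bar p\sigma_x^2$ and $\Omega=\sigma^2W$. By Theorem~\ref{thm:main} iii), $\sqrt n(\tilde\beta-\beta)$ is asymptotically normal with mean zero and variance $\bar p\sigma^2/W=1-\beta^2$.\qed

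\end{document}
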